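\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\1{\mathbf 1}
\def\ee{\mathbf e}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Pc}{\mathcal P}

\begin{document}

\title{Permanent hysteresis in dense Poisson-Voronoi\\
retransmission networks with three-sector antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a planar Poisson-Voronoi downlink with static base stations,
Rayleigh fading and bounded power-law path loss. Failed packets are
buffered and retransmitted, and all stations use the same three-fold
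symmetric antenna pattern. We study the interacting buffers without a
mean-field assumption, letting first time and then the density tend to
infinity, with the SINR threshold inversely proportional to the
density. For finite buffers and a bistable balance equation, the
busy-link probability jumps from the minimal to the maximal solution
at one critical data rate if the network starts empty, and at a second
one if it starts full. Under heavy interference we find the
logarithmic asymptotics of both rates. They differ whenever the
pattern is not centrally symmetric. A sufficiently dense network then
has both an almost lossless and an almost blocked stationary regime on
a whole interval of rates. On the same interval, infinite buffers make
nearly all queues diverge, although the balance equation predicts
stability.
\end{abstract}

\section{Introduction}

Kaj and Morozova \cite{KM} analyze retransmission in a Poisson-Voronoi
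downlink by letting the interferers be busy independently with a
common probability $q$, which is found from a balance equation
$q=F(q)$. They observe that under bounded path loss this equation may
have several solutions, and they base their performance measures on
the smallest. It remains open what the other solutions mean for the
network itself, where stations stay in place and buffers interact.
Which solution is seen in the long run, and can the answer depend for
ever on the initial state? We settle these questions for dense
bistable networks, apart from at two critical data rates.

Queues in stochastic geometric models are mostly treated by mean-field
approximation or by comparison with dominant systems \cite{YQ,ZHQZ}.
Multiple mean-field solutions go back to early work on Aloha
\cite{CH}. They are usually read as a sign of metastability, as in the
single-cell analysis \cite{AAB}: a state lasts for a long time and is
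then left through a rare fluctuation. In the infinite plane one
expects such a fluctuation to occur somewhere and spread. Exact
results for infinite networks are scarce. The lattice model of
\cite{SBF} is a notable exception, and there all bounded initial
states lead to the same regime under the stability condition.

\subsection{Hysteresis in Poisson-Voronoi models}

We keep the slotted buffer dynamics of \cite{KM}, with one buffer of
size $K$ per station, and allow a common antenna pattern with
three-fold symmetry. Let $\theta$ be the smallest fraction of the
radiated power which falls in a half-plane through the station. It is
$1/2$ for omni-directional antennas and close to $1/3$ for three narrow
beams. Let $c$ be the SINR threshold times the mean interference of a
fully busy network, in units of the peak signal power. We hold $c$
fixed as the density grows.

For $K<\infty$, Theorem \ref{thm:main} gives a critical data rate
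$p^{\rm e}$ for the initially empty network and a critical rate
$p^{\rm f}\le p^{\rm e}$ for the initially full one. Theorem
\ref{thm:heavy} shows that, as $c\to\infty$,
\[
  p^{\rm f}=e^{-(1-\theta+o(1))c},\qquad p^{\rm e}=e^{-(\theta+o(1))c},
\]
for every $K<\infty$ and every path loss exponent $\beta>2$. So for
$\theta<1/2$ there is a wide interval on which both extreme solutions
of the balance equation describe true stationary regimes. For
$K=\infty$, Theorem \ref{thm:inf} shows that a dense network collapses
as soon as $p>e^{-(1-\theta)c}$, even if it starts empty. Inside the
interval the network can therefore deliver almost all of its traffic,
but only if it is allowed to drop packets.

The mechanism is that of Toom's eroders \cite{T,SST}, whose
bistability on open parameter sets was stressed in \cite{BG}. Along
the sides of a suitably oriented large triangle, the inside carries
only a fraction $\theta$ of the interference weight. Congested
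triangles in a free network shrink, and so do free triangles in a
congested network. Toom's theorem does not apply, however, since the
clusters and voids of a static Poisson process are permanent defects
which can hold a shrinking front in place. Permanent defects without
noise are treated in subcritical bootstrap percolation \cite{BBPS,HS},
and both kinds of fault are considered for majority voting in
\cite{MP}. In planar equilibrium systems with short-range interaction,
static disorder removes first-order transitions \cite{AW}. The same
has been argued out of equilibrium \cite{VBM}, but see \cite{NB}.

Our main tool, Proposition \ref{prop:toom}, shows that favorable
fluctuations release a front from the defects long before unfavorable
ones can push it forward. It combines the merging of shrinking
simplices \cite{T,GR} with the stretched exponential time scales that
Klein \cite{Kl} used for contact processes in random environments. An
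unbounded backlog cannot be released in this way, which is the reason
for the collapse when $K=\infty$.

All results are asymptotic in the density, and we do not estimate how
dense the network must be. We do not decide whether regimes can
coexist when $\theta=1/2$, and for $K=\infty$ we prove no stability
result at lower rates.

\section{Network model}

\subsection{Cells, antennas and buffers}

The stations form a Poisson process $\Phi$ of intensity $\lambda$ in
$\R^2$, and $\Cc_x$ is the Voronoi cell of $x\in\Phi$. We write $\Pb^0$
for the Palm measure and $\Pb_\Phi$ for probability given $\Phi$. Every
transmission from $x$ reaches the point $v$ with attenuation $a(v-x)$,
where
\[
  a(v)=\frac{g(\arg v)}{1+|v|^\beta},\qquad \beta>2 .
\]
The pattern $g$ is continuous with period $2\pi/3$, and
$0<g_0=\min g\le\max g=1$. Put $J=a/\|a\|_1$ and, for unit vectors
$\ee$,
\[
  \theta(\ee)=\int_{v\cdot\ee>0}J(v)\,dv,\qquad
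  \theta=\min_\ee\theta(\ee).
\]
We have $\theta(\ee)+\theta(-\ee)=1$, and a half-plane contains a full
period of $g$, so $1/3\le\theta\le1/2$. Differentiation in the angle
shows that $\theta=1/2$ exactly when $g(\alpha+\pi)=g(\alpha)$ for all
$\alpha$.

In slot $n$ station $x$ receives $A_n^x\sim\mathrm{Bin}(1,p)$ packets,
$0<p<1$. With $B^x_{n-1}$ its buffer content, the station is busy if
$Q_n^x=\1_{\{A_n^x+B_{n-1}^x\ge1\}}$ equals one. A busy station
transmits to a user drawn afresh and uniformly from its cell, and
succeeds if the SINR exceeds $T$. Fading is exponential with mean
$1/\mu$, independent over slots and emitter-receiver pairs, and the
noise power is $\sigma^2\ge0$. Given the busy pattern $Q$, the attempts
thus succeed independently with probabilities
\[
  P_x(Q)=\int_{\Cc_x}e^{-\frac{\mu T\sigma^2}{a(v-x)}}
  \prod_{y\ne x}\Big(1+\frac{Ta(v-y)}{a(v-x)}\Big)^{-Q^y}
  \frac{dv}{|\Cc_x|}.
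\]
With independent uniform variables $Y_n^x$ on $[0,1]$, and
$1\le K\le\infty$, the buffer recursion of \cite{KM} becomes
\begin{equation}\label{eq:rec}
  B_n^x=\big(\min(B_{n-1}^x+A_n^x,K)-\1_{\{Y_n^x\le P_x(Q_n)\}}\big)^+ .
\end{equation}
We call $(A_n^x,Y_n^x)$, $x\in\Phi$, $n\in\Z$, the \emph{driving
variables}.

The recursion is increasing in the buffers and in the driving
variables, and $P_x$ is continuous in the product topology. For
$K<\infty$ and almost every $\Phi$, the network started with all
buffers empty therefore converges to the minimal stationary law. The
network started with all buffers full converges to the maximal one.
Their busy-link probabilities $\lim_n\Pb^0(Q_n^0=1)$ are denoted by
$q^{\rm e}\le q^{\rm f}$, and their loss probabilities
$\lim_n\Pb^0(B_n^0=K)$ by $P^{\rm e}_{\rm loss}$ and
$P^{\rm f}_{\rm loss}$. All four increase with $p$.

\subsection{Coverage and balance in a dense network}

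We fix $g,\beta,\mu,\sigma^2$ and $c>0$, take
\[
  T=\frac{c}{\lambda\|a\|_1},
\]
and let $\lambda\to\infty$. In the units of \cite{KM} this is bounded
attenuation with large parameter $\kappa=(\pi\lambda)^{\beta/2}$. The
normalized interference field is
\[
  I_n(v)=\frac1\lambda\sum_{y\in\Phi}Q_n^y\,J(v-y).
\]
By Campbell's formula $\E I_n(0)=\Pb^0(Q_n^0=1)$, and $I_n(0)$ is
bounded in $L^2$ uniformly in $n$ and $\lambda\ge1$. The coverage
probability of station $x$ at interference level $s$ is
\[
  U_x(s)=\frac1{|\Cc_x|}\int_{\Cc_x}e^{-cs/g(\arg(v-x))}\,dv .
\]
An isolated buffer of size $K<\infty$ with success probability $u$ is
a birth-death chain. By \cite[Lemmas 3 and 4]{KM} its stationary busy
probability $f(u)$ satisfies
\begin{equation}\label{eq:odds}
  \frac{f(u)}{1-f(u)}=\frac{p}{(1-p)u}\sum_{k=0}^{K-1}b^k,\quad
  b=\frac{p(1-u)}{(1-p)u}.
\end{equation}
The balance equation is
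\begin{equation}\label{eq:bal}
  q=F(q),\qquad F(s)=\E^0 f(U_0(s)).
\end{equation}
For $g\equiv1$ this is the dense limit of the equation in \cite{KM}.
For other patterns the average over cell shapes is taken last, because
the cells are static. By scaling, $F$ does not depend on $\lambda$. It
is smooth and increasing in $s$, continuous and strictly increasing in
$p$, and $0<F<1$.

\subsection{Defects, faults and resets}

Fix $\epsilon>0$ and identify the site $z\in\Z^2$ with the square
$\Lambda_z=\epsilon(z+[0,1)^2)$. The \emph{$(r,t)$-box} about
$X=(z,n)\in\Z^2\times\Z$ is the set of $(z',n')$ with $|z'-z|\le r$ and
$|n'-n|\le t$. We consider random sets of \emph{defects}
$\Dc\subset\Z^2$, of \emph{faults} $\Fc\subset\Z^2\times\Z$ and of
\emph{resets} $\Rc\subset\Z^2\times\Z$. Such a triple is
\emph{admissible} if there are constants $C,\nu>0$ for which the
following holds for large $\lambda$.
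\begin{itemize}
\item $\Dc$ is determined by $\Phi$, and
  $\Pb(z\in\Dc)\le e^{-\lambda^\nu}$. For each $L\ge C$ there is
  $\Dc^L\subset\Dc$ such that $\{z\in\Dc^L\}$ depends only on the
  squares within distance $L$ of $z$, and
  $\Pb(z\in\Dc\setminus\Dc^L)\le e^{-L^\nu}$.
\item Given $\Phi$, the events $\{X\in\Fc\}$ and $\{X\notin\Rc\}$
  depend only on the driving variables in the $(C,C)$-box about $X$.
  They are all increasing or all decreasing.
\item $\Pb_\Phi(X\in\Fc)\le e^{-\lambda/C}$, and
  $\Pb_\Phi((z,n)\in\Rc)\ge e^{-C\lambda}$ for $z\notin\Dc$.
\end{itemize}
A triple remains admissible if $\Dc$ and $\Fc$ are enlarged to
neighborhoods of fixed radius.

\begin{lemma}\label{lem:local}
Let $K<\infty$ and $\eta>0$. For every small enough $\epsilon$ there are
integers $M,\tau$ and an admissible triple with the following property
for large $\lambda$. Let $z\notin\Dc$, $v\in\Lambda_z$ and $n>\tau$. If
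$(z,n)\notin\Fc$, then
\[
  I_n(v)\le\eta+\!\!\int_{|v'-v|\le\epsilon M}\!\!\!\!J(v-v')\,
  F\big(\max_{n-\tau\le r<n}I_r(v')\big)\,dv' .
\]
If $(z,n)\in\Rc$, then $I_n(v)\le\eta$. For the empty start both claims
hold for all $n\ge1$, with $I_r=0$ for $r\le0$.

A second admissible triple gives the reversed inequality, with $-\eta$
and $\min$, and gives $I_n(v)\ge1-\eta$ at resets. For the full start
this holds for all $n\ge1$, with $I_r=1$ for $r\le0$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be small. Constants in $O(\delta)$ will not depend on
$\epsilon,M,\tau$. Let $J^+(z)$ and $J^-(z)$ be the supremum and infimum
of $J$ within distance $4\epsilon$ of $\epsilon z$. For small $\epsilon$
we have $\epsilon^2\sum_z(J^+-J^-)(z)\le\delta$. Put
$\omega=(\beta-2)/2$, and choose $M$ with $M^\omega\ge8$ and
$\epsilon^2\sum_{|z|>M-4}J^+(z)|z|^\omega\le\delta$. Let
$G=\delta\Z\cap[0,3]$. Call $z$ \emph{regular} if
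\begin{itemize}
\item[(a)] $\Phi(\Lambda_{z'})\le\lambda\epsilon^2|z'-z|^\omega$
  whenever $|z'-z|>M$, and
\item[(b)] whenever $|z'-z|\le M$, the cells of the stations in
  $\Lambda_{z'}$ have radius at most $\lambda^{-1/4}$, and for all
  $s\in G$
\[
  \Big|\frac{\Phi(\Lambda_{z'})}{\lambda\epsilon^2}-1\Big|\le\delta,\quad
  \Big|\sum_{x\in\Phi\cap\Lambda_{z'}}\!\!
  \frac{f(U_x(s))}{\lambda\epsilon^2}-F(s)\Big|\le\delta .
\]
\end{itemize}
Let $\Dc$ consist of the sites within distance $M$ of an irregular site.

By the Poisson tail bound, (a) fails at $z'$ with probability at most
$\exp(-\lambda\epsilon^2|z'-z|^\omega)$. For (b), cut the squares into
equal subsquares of side about $\lambda^{-1/4}/2$. Except with
probability $e^{-\lambda^{1/3}}$, every subsquare in or next to
$\Lambda_{z'}$ is nonempty and holds at most twice its mean number of
stations. The cells are then small enough. Moreover the sum in (b)
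then agrees with a sum of the order of $\lambda^{1/2}$ finitely
dependent terms of size $O(\lambda^{-1/2})$, one truncated term for
each subsquare, with total mean $F(s)+o(1)$. Hoeffding's inequality,
applied to a bounded number of independent classes, gives the required
bound on $\Pb(z\in\Dc)$. We obtain $\Dc^L$ by imposing (a) only for
$|z'-z|\le L/2$.

Let $z$ be regular. For any busy pattern, $I_n$ is at most $2$ and
varies by $O(\delta)$ over $\Lambda_z$ and the cells of its stations.
Since $T=O(1/\lambda)$, expanding the logarithms in $P_x$ gives
\begin{equation}\label{eq:conv}
  U_x(I_n(v)+O(\delta))\le P_x(Q_n)\le U_x\big((I_n(v)-O(\delta))^+\big)
\end{equation}
for all stations $x$ and points $v$ in $\Lambda_z$.

Let $Q_n^x(s)$ be the busy indicator in slot $n$ of a reference buffer
which is full after slot $n-\tau-1$, uses the driving variables of $x$,
and has success probability $U_x(s)$. For $s\le3$ this probability is
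at least $u_0=e^{-3c/g_0}$. Hence we can choose $\tau\ge K$ so that the
mean of $Q_n^x(s)$ is within $\delta$ of $f(U_x(s))$, uniformly in $x$
and $s$. For $z\notin\Dc$ let $(z,n)$ be a fault if
\[
  \sum_{x\in\Phi\cap\Lambda_{z'}}Q_n^x(s)>\lambda\epsilon^2(F(s)+4\delta)
\]
for some $s\in G$ and some $|z'-z|\le M$. The terms are independent
given $\Phi$, so this increasing event has probability at most
$e^{-\lambda/C}$.

By \eqref{eq:conv} and monotonicity, $Q_n^x\le Q_n^x(s)$ throughout
$\Lambda_{z'}$ for some $s\in G$ with
$s\le\max_{n-\tau\le r<n}I_r(v')+O(\delta)$ for all
$v'\in\Lambda_{z'}$. For the empty start this is also true when
$n\le\tau$, as the reference buffer dominates at time $0$. Summing over
$z'$, with (a) for the distant squares, proves the inequality with
error $O(\delta)$.

Let $(z,n)$ be a reset if all stations in the squares within distance
$M$ of $z$ have $A_r^x=0$ and $Y_r^x\le u_0$ for $n-K\le r\le n$. These
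stations are then idle in slot $n$, so $I_n\le\delta$ on $\Lambda_z$.
For the second triple, start the reference buffers empty, reverse the
inequalities, and let a reset mean that all these stations have
$A_n^x=1$.
\end{proof}

\section{Erosion among permanent defects}

We shall show that a point with the wrong interference level has an
earlier such point ahead of it in each of three directions, unless it
lies at a fault or a defect. Tracing these causes backwards, we may
choose the direction of each step but not its endpoint. The aim is to
avoid all faults and defects until time zero, which is a contradiction.

\subsection{Passing a bounded number of obstacles}

Let $h_j$, with $j\in\{1,2,3\}$ or $j\in\{0,1,2,3\}$, be linear forms on
space-time which sum to zero. In this subsection distances refer to
the seminorm $\|X\|=\max_j|h_j(X)|$. Fix $\ell\ge1$ and an integer
$m\ge1$, and put $W=12\ell m$. A \emph{step of type} $i\in\{1,2,3\}$ is
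a displacement of length at most $\ell$ which increases $h_i$ by at
least $1/2$ and does not decrease $h_0$, if that form is present.

A \emph{simplex} is a nonempty set $\{X:h_j(X)\le r_j\text{ for all }j\}$.
Its diameter is at most $\sum r_j$, and we call $8\ell+\sum r_j$ its
weight. Suppose that some points are \emph{marks}. To a mark $X$ attach
the simplex with $r_j=h_j(X)+\ell$. It contains the $\ell$-ball about
$X$ and has weight at most $12\ell$.

For a finite set $S$ of marks, repeatedly replace two simplices at
distance at most $2\ell$ by the simplex with parameters
$\max(r_j,r_j')$. For such a pair $\sum_j\min(r_j,r_j')\ge-8\ell$, so the
total weight does not increase. The result $[S]$ is a union of at most
$|S|$ simplices, more than $2\ell$ apart, of total weight at most
$12\ell|S|$. Induction over the mergers shows that $[S']\subset[S]$ if
$S'\subset S$, whatever the order of merging. The \emph{obstacle set}
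is
\[
  O=\bigcup_{|S|\le m}[S].
\]
Each simplex occurring here has diameter at most $W$ and contains the
marks from which it was merged.

\begin{lemma}\label{lem:walk}
Let $H\ge W$ and $X_0\notin O$. Suppose that the set $S$ of marks within
distance $13H\ell m$ of $X_0$ has at most $m$ elements. Fix $i$, and
consider any walk from $X_0$ which obeys the following rule until $h_i$
has increased by $H$.

If no simplex of $[S]$ is within distance $\ell$, take a \emph{free}
step of type $i$. Otherwise choose $j$ with $h_j>r_j$ for that simplex,
and take a \emph{forced} step of type $j$, or of any type if $j=0$.

Then the walk avoids $O$ and stays within distance $11H\ell m$ of
$X_0$, and $h_i$ never falls more than $W$ below an earlier value.
\end{lemma}

\begin{proof}
At most one simplex is within distance $\ell$. A forced step keeps
$h_j>r_j$ for this simplex and cannot reach another one, so the walk
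avoids $[S]$. Only forced steps decrease $h_i$, and both their
endpoints lie within $2\ell$ of a simplex. The images of these
neighborhoods under $h_i$ have total length at most $W$, which proves
the last claim.

Consequently a run of free steps has at most $2(H+W)+1\le5H$ steps. To
bound the distance from $X_0$ to a point of the walk, follow the walk
up to that point, but jump from the first to the last forced step at
each simplex that is met. This leaves at most $m+1$ free runs, and
jumps of total length at most $W$. The distance is thus at most
$11H\ell m$. Within this distance of $X_0$ the sets $O$ and $[S]$
coincide.
\end{proof}

\subsection{Induction over scales}

Let $\ee_1,\ee_2,\ee_3$ be unit vectors with sum zero.

\begin{proposition}\label{prop:toom}
Let $(\Dc,\Fc,\Rc)$ be admissible and let $C$ be a constant. Suppose that
the random set $\xi\subset\Z^2\times\{1,2,\dots\}$ satisfies the
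following for all $(z,n)\in\xi$ with $z\notin\Dc$.
\begin{itemize}
\item[(E1)] If $(z,n)\notin\Fc$, then for each $i$ there is
  $(z',n')\in\xi$ with $(z'-z)\cdot\ee_i\ge1$, $|z'-z|\le C$ and
  $1\le n-n'\le C$.
\item[(E2)] $(z,n)\notin\Rc$.
\end{itemize}
Then $\sup_X\Pb(X\in\xi)\to0$ as $\lambda\to\infty$.
\end{proposition}

\begin{proof}
By symmetry we may assume that faults are increasing events. Put
\[
  L_0=N_0=\lceil\lambda^2\rceil,\quad L_{k+1}=L_k^{60},\quad
  N_{k+1}=\lceil\exp(L_k^{10})\rceil,
\]
so that $N_k\le e^{L_k}$. All estimates below hold for large $\lambda$,
uniformly in $k$.

A \emph{path} is a finite sequence of points of $\xi$ along which time
decreases by between $1$ and $L_0$ at each step, and of which only the
last point may have its site in $\Dc$. An \emph{$(r,t)$-move of type
$i$} from $X$ is a path which starts at $X$, stays in the $(r,t)$-box
about $X$, and ends with $z\cdot\ee_i$ increased by at least $1$.
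Starting from $\Dc,\Fc,\xi$ at $k=0$, we construct $\Dc_k$, $\Fc_k$ and
decreasing sets $\xi_k$ with the following properties.
\begin{itemize}
\item[(H1)] From every $(z,n)\in\xi_k\setminus\Fc_k$ with
  $z\notin\Dc_k$ there is an $(L_k,N_k)$-move of each type which ends
  in $\xi_k$.
\item[(H2)] The event $\{z\in\Dc_k\}$ is an increasing function of the
  part of $\Dc$ within distance $L_k$ of $z$. Its probability is at
  most $L_k^{-200}$.
\item[(H3)] Given $\Phi$, the event $\{X\in\Fc_k\}$ is increasing and
  depends only on the driving variables in the $(L_k,N_k)$-box about
  $X$. Its probability is at most $L_k^{-200}/N_k$.
\end{itemize}
They hold for $k=0$. Assume them for $k$, and write $L=L_k$, $N=N_k$
and $m_0=7200$.

\emph{Step 1: faults.} Tile space-time by blocks of $L\times L\times N$
points. Put a \emph{fault mark} at the lower corner of each block that
meets $\Fc_k$. Call $X$ \emph{crowded} if its $(L^{25},L^{25}N)$-box
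contains more than $L^{11}$ fault marks. This box contains at most
$L^{74}$ corners. Each is marked with probability at most $L^{-198}$,
and corners whose block indices agree modulo $4$ are independent.
Hence
\begin{equation}\label{eq:crowd}
  \Pb_\Phi(X\text{ crowded})\le64\,(L^{-124})^{L^{11}/64}\le e^{-L^{11}}.
\end{equation}
Apply Lemma \ref{lem:walk} to the fault marks with
\[
  h_i=z\cdot\ee_i+\frac n{2N},\quad h_0=-\frac{3n}{2N},
\]
$\ell=2L$, $m=L^{11}$ and $H=W$. Call the obstacle set $O_1$. It
contains $\Fc_k$, and each of its points has a point of $\Fc_k$ in its
$(L^{13},L^{13}N)$-box. The moves in (H1) are steps in the sense of the
lemma, and $13H\ell m=624L^{24}$. The walk must stop, because time
decreases and stays positive.

We conclude the following. If $X\in\xi_k\setminus O_1$ is not crowded
and has no site of $\Dc_k$ within distance $L^{25}$, then there is an
$(L^{25},L^{25}N)$-move of each type from $X$ to $\xi_k\setminus O_1$.
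We call these \emph{long moves}.

\emph{Step 2: defects.} Tile $\Z^2$ by $L\times L$ blocks, and put a
\emph{defect mark} at the lower corner of each block that meets
$\Dc_k$. Let $z\in\Dc_{k+1}$ if more than $m_0$ defect marks lie within
distance $L^{52}$ of $z$. If $\Dc$ is replaced by its subset $\Dc^L$,
then corners whose block indices agree modulo $6$ are marked
independently. There are at most $9L^{102}$ corners to consider, so
\[
  \Pb(z\in\Dc_{k+1})\le9L^{120}e^{-L^\nu}+36\,(9L^{-96})^{m_0/36}
  \le L_{k+1}^{-200}.
\]
This gives (H2).

For defect marks we use the three forms $h_i=z\cdot\ee_i$ and $m=m_0$.
Let $O_2$ be the obstacle set for $\ell=2L^{25}$, and let
$W_2=24m_0L^{25}$ be the corresponding value of $W$. It contains all
points whose site is within distance $L^{25}$ of $\Dc_k$, and only
points whose site is within distance $L^{26}$. Define
\[
  \xi_{k+1}=\xi_k\setminus(O_1\cup O_2).
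\]

\emph{Step 3: gates.} Let $z\notin\Dc_{k+1}$ and put $P=L^{27}N$. Call a
time $n_0$ a \emph{gate} for $z$ if both of the following hold.
\begin{itemize}
\item The $(L^{52},(m_0+3)P)$-box about $(z,n_0)$ does not meet $\Fc_k$.
\item We have $(z',n')\in\Rc$ whenever $z'\notin\Dc$ is within distance
  $L^3$ of one of the defect marks within $L^{52}$ of $z$, and $n'$
  lies in one of the slabs
  $(n_0-jP-L_0,\,n_0-jP]$, $1\le j\le m_0+1$.
\end{itemize}
The first event has probability at least $1/2$. The second asks for at
most $L^8$ resets, each of probability at least $e^{-L}$. All these
events are decreasing, so by Harris' inequality a gate has probability
at least $\frac12e^{-L^9}$.

For $z\notin\Dc_{k+1}$ let $(z,n)\in\Fc_{k+1}$ if the
$(L^{52},N_{k+1}/2)$-box about $(z,n)$ contains a crowded point, or if
none of the times
\[
  n-jL^{28}N,\qquad 1\le j\le\lceil e^{2L^9}\rceil,
\]
is a gate for $z$. These times exceed $n-N_{k+1}/4$, and they are gates
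independently. By \eqref{eq:crowd},
\[
  \Pb_\Phi(X\in\Fc_{k+1})\le L^{105}N_{k+1}e^{-L^{11}}
  +\exp(-\tfrac12e^{L^9}),
\]
and (H3) follows.

\emph{Step 4: the new moves.} Let
$X=(z,n)\in\xi_{k+1}\setminus\Fc_{k+1}$ with $z\notin\Dc_{k+1}$. Fix $i$
and a gate $n_0$ among the above times. From $X$ run the walk of Lemma
\ref{lem:walk} for $O_2$, with long moves as steps and $H=W_2$. It
stays in $\xi_{k+1}$ and within spatial distance $L^{51}/2$ of $z$, and
long moves are available down to time $n_0$. If it stops at a time
$n_0$ or later, we have the required move. Otherwise it visits, before
stopping, a point $X'$ with time in $[n_0,n_0+L^{25}N]$, and
$|h_i(X')-h_i(X)|\le W_2$.

From $X'$ start a \emph{fine walk}. This is the walk of Lemma
\ref{lem:walk} for the defect marks, with the moves of (H1) as steps,
$\ell=2L$, $W=24m_0L$ and $H=L^{26}$. Its obstacle set lies in $O_2$, so
$X'$ is a legal starting point. It stays within spatial distance
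$L^{28}$ of $X'$ and avoids $\Dc_k$. Its steps are therefore available
throughout the fault-free box of the gate.

We claim that the fine walk stops at the latest on reaching a time
$\le n_0-(m_0+1)P$. Suppose not. For $1\le j\le m_0+1$ consider the
steps which start at times in $(n_0-jP,\,n_0-(j-1)P]$. There are at
least $L^{27}-1>H+W$ of them, so they cannot all be free. Let
$\Delta_j$ be the simplex that causes the last forced step among them.

The final step of the period is a path with a point in the $j$th slab.
This point belongs to $\xi$, and its site is not in $\Dc$, since the
walk continues. By (E2) it is farther than $L^3$ from the defect
marks. So at least $L^2/2$ free steps have been taken since the forced
step at $\Delta_j$, and they have raised $h_i$ by more than $2W$. As
$h_i$ never falls by more than $W$, the walk never again comes within
$\ell$ of $\Delta_j$. Thus $\Delta_1,\dots,\Delta_{m_0+1}$ are distinct,
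although there are at most $m_0$ simplices. This proves the claim.

The fine walk therefore carries $h_i$ across the interval
$[h_i(X)+W_2,\,h_i(X)+L^{26}-W_2]$, in increments of at most $L$. The
part of $O_2$ within distance $L^{51}$ of $z$ projects under $h_i$ into
at most $m_0$ intervals of total length at most $W_2$. Hence some point
of the fine walk lies outside $O_2$ and has $h_i\ge h_i(X)+1$. It also
lies outside $O_1$, because the box of the gate does not meet $\Fc_k$.
The path from $X$ through $X'$ to this point proves (H1) for $k+1$.

\emph{Step 5: conclusion.} Fix $X=(z,n)$. Suppose that for every $k$ the
$(L_k^{26},L_k^{26}N_k)$-box about $X$ contains no point of $\Fc_k$ and
no site of $\Dc_k$. By (H2) and (H3) this fails with probability at
most $\sum_kL_k^{-100}$, which tends to zero. If $X\in\xi$, then
$X\in\xi_k$ for every $k$. Take $k$ with $L_k\ge n$. Then (H1) can be
applied $n$ times in succession, and it yields a point of $\xi$ at a
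time $\le0$. This is impossible, so $X\notin\xi$.
\end{proof}

\begin{remark}\label{rem:static}
If $\Fc$ is empty and the duration of moves is unrestricted, then
resets are not needed. Take $O_1=\emptyset$ and let the first walk in
Step 4, with the moves of (H1) as steps, run until it stops. This gives
(H1), without the time bound, and (H2). The sites of
$\xi_k\setminus\xi_{k+1}$ lie within distance $L_k^{26}$ of $\Dc_k$, and
(H1) at $(z,n)$ uses (E1) only within distance $L_k$ of $z$.
\end{remark}

\section{Stationary performance}

In this section $K<\infty$. We express the behavior of straight fronts
through a deterministic recursion, transfer it to the network, and
deduce the two critical rates.

\subsection{Clearing and congesting directions}

For $\varphi:\R^2\to[0,1]$ put $\Tc\varphi=J*F(\varphi)$. The operator
$\Tc$ is monotone and increases with $p$. Since translation is
continuous in $L^1$, all functions $\Tc\varphi$ have a common modulus of
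continuity. For $0<s<1$ and a unit vector $\ee$ we define, in the
spirit of Weinberger's recursion \cite{We},
\begin{align*}
 \varphi_0(v)&=1-(1-s)\1_{\{v\cdot\ee>0\}},&
 \varphi_{j+1}&=\min(\varphi_0,\Tc\varphi_j),\\
 \psi_0(v)&=s\1_{\{v\cdot\ee>0\}},&
 \psi_{j+1}&=\max(\psi_0,\Tc\psi_j).
\end{align*}
The $\varphi_j$ decrease and the $\psi_j$ increase with $j$. We call
$\ee$ \emph{$s$-clearing} if $\Tc\varphi_j(0)<s$ for some $j$, and
\emph{$s$-congesting} if $\Tc\psi_j(0)>s$ for some $j$.

Say that the network \emph{settles below} $s$ if, for every bounded
set $\Lambda$,
\[
  \lim_{\lambda\to\infty}\limsup_{n\to\infty}
  \Pb\big(\sup\nolimits_\Lambda I_n>s\big)=0 .
\]
Settling above $s$ is defined in the same way.

\begin{lemma}\label{lem:settle}
If some direction is $s$-clearing, then the initially empty network
settles below $s$. If every direction is $s$-clearing, then so does the
initially full network. The same holds with ``congesting'' and
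``above'', and with ``empty'' and ``full'' interchanged.
\end{lemma}

\begin{proof}
We treat clearing directions. The other case uses the second triple in
Lemma \ref{lem:local}. Put
$\xi=\{(z,n):n\ge1,\ \sup_{\Lambda_z}I_n>s\}$, and let
$\Tc\varphi_j(0)<s$. Take $\eta$ and $\epsilon$ small. We claim that
there is an integer $C\ge2$ such that, after $\Dc$ and $\Fc$ are
enlarged to neighborhoods of fixed radius, the following holds.
\begin{itemize}
\item[$(*)$] If $(z,n)\in\xi\setminus\Fc$ and $z\notin\Dc$, then $\xi$
  contains a point $(z',n')$ with $(z'-z)\cdot\ee\ge2$, $|z'-z|\le C$
  and $n-C\le n'<n$.
\end{itemize}
This is claimed for all $n$ for the empty start, and for large $n$ for
the full start.

Suppose there is no such point, and put $v_0=\epsilon(z+4\ee)$. Lemma
\ref{lem:local} gives $I_r\le1+\eta$ in the window, hence
$I_r\le\varphi_0(\cdot-v_0)+\eta$ there. Each further application of the
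lemma shrinks the window by a bounded amount and replaces $\varphi_i$ by
$\varphi_{i+1}$. The error remains $O(\eta)$, since $F$ is Lipschitz.
For large $C$ we arrive at $I_n\le\Tc\varphi_j(\cdot-v_0)+O(\eta)<s$ on
$\Lambda_z$. This contradiction proves $(*)$.

The rotations of $\ee$ by $\pm2\pi/3$ are $s$-clearing as well, so
$(*)$ gives (E1). Property (E2) holds because $\eta<s$. The first
assertion now follows from Proposition \ref{prop:toom}.

For the second assertion we use a block argument of the kind found in
\cite{DN}. By compactness $(*)$ holds with the same constants for all
$\ee$. Consider the $m$ lattice discs of radius $R=C^2$ centered at
$(1,0),\dots,(m,0)$, where $m$ is a large constant. With probability
tending to one there is no defect in or next to them. Divide time into
periods of $C$ slots. In a given period, call a disc \emph{clean} if it
does not meet $\xi$, and \emph{faulty} if there is a fault within
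distance $R+1$ of its center.

Let $z$ be within $R+1$ of a center, and let $\ee$ point from $z$
towards that center. Then all the sites $z'$ in $(*)$ belong to the
disc. By induction over slots, a clean disc which is not faulty in the
next period makes itself and its neighbors clean in that period. Let
$d_t$ be the number of discs that are not clean in period $t$, and
$y_t$ the number of faulty discs. Then
\begin{equation}\label{eq:lindley}
  d_{t+1}\le(d_t-1)^++2y_{t+1}\qquad\text{if }d_t<m .
\end{equation}

The constants $C_1,C_2$ below do not depend on $m$. By Harris'
inequality, with probability at least $e^{-C_1\lambda}$ the first disc
consists of resets during a given period and no disc is faulty in the
next $m$ periods. After this $d_t=0$. With high probability it happens
within any given stretch of $\lceil e^{2C_1\lambda}\rceil$ periods.

If $m$ consecutive values $y_t$ sum to at least $m/2$, then a number
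proportional to $m$ of independent faults have occurred. This has
probability $O(e^{-\lambda m/C_2})$. For $m>2C_1C_2$ it therefore
happens nowhere in the stretch, with high probability. Then
\eqref{eq:lindley} shows that every excursion of $d_t$ from zero stays
below $m$ and ends within $m$ periods. Finally, with high probability
no disc is faulty in the last $m$ periods of the stretch, so $d_t=0$ at
its end. Thus $\limsup_n\Pb((0,n)\in\xi)\to0$.
\end{proof}

\subsection{The two critical rates}

Call an open interval $\Pc\subset(0,1)$ of data rates \emph{bistable}
if for each $p\in\Pc$ equation \eqref{eq:bal} has exactly three
solutions $q_1<q_2<q_3$, with $F(q)-q$ changing sign at each. The
solutions are then continuous in $p$. Since $F$ is strictly increasing
in $p$, so are $q_1$ and $q_3$, while $q_2$ is strictly decreasing.

\begin{lemma}\label{lem:dich}
Let $p<p'$ belong to a bistable interval, and let primes refer to $p'$.
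Let $s\in(q_1,q_2)$ and $s'\in(q_2',q_3')$. For every $\ee$, either
$\ee$ is $s$-clearing at rate $p$, or $-\ee$ is $s'$-congesting at rate
$p'$.
\end{lemma}

\begin{proof}
Suppose neither holds. Let $\varphi=\lim\varphi_j$ for $(p,s,\ee)$ and
$\psi=\lim\psi_j$ for $(p',s',-\ee)$. Both are nonincreasing functions
of $v\cdot\ee$, with
\[
  \varphi=\min(\varphi_0,\Tc\varphi),\qquad \psi=\max(\psi_0,\Tc'\psi),
\]
$\varphi(0)\ge s$ and $\psi(0)\le s'$. Their limits at $\pm\infty$ solve
the respective balance equations. Hence $\varphi(+\infty)=q_1$,
$\varphi(-\infty)\in\{q_2,q_3\}$, $\psi(+\infty)\in\{q_1',q_2'\}$ and
$\psi(-\infty)=q_3'$, so that
\[
  \varphi(+\infty)<\psi(+\infty)<\varphi(-\infty)<\psi(-\infty).
\]
The set of $t$ with $\varphi(\cdot+t)\le\psi$ is therefore nonempty and
bounded below.

There is $\delta>0$ such that $\Tc'\psi\ge\Tc\psi+\delta$. Choose $h>0$
so that $\Tc\varphi$ varies by at most $\delta$ over a distance $h$. For
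$t$ in the above set,
\begin{align*}
 \varphi(\cdot+t-h)&\le\Tc\varphi(\cdot+t-h)\le\Tc\varphi(\cdot+t)+\delta\\
 &\le\Tc\psi+\delta\le\Tc'\psi\le\psi .
\end{align*}
So $t-h$ is in the set too, which contradicts the lower bound.
\end{proof}

For a bistable interval $\Pc$, let $p^{\rm e}$ be the supremum of the
rates in $\Pc$ at which some direction is $s$-clearing for some
$s\in(q_1,q_2)$. Let $p^{\rm f}$ be the infimum of the rates in $\Pc$ at
which some direction is $s$-congesting for some $s\in(q_2,q_3)$. For
empty sets we take $\inf\Pc$ and $\sup\Pc$, respectively.

\begin{theorem}\label{thm:main}
Let $K<\infty$ and let $\Pc$ be bistable. Then
$p^{\rm f}\le p^{\rm e}$, and for $p\in\Pc$, as $\lambda\to\infty$,
\[
 q^{\rm e}\to\begin{cases}q_1,&p<p^{\rm e},\\ q_3,&p>p^{\rm e},\end{cases}
 \qquad
 q^{\rm f}\to\begin{cases}q_1,&p<p^{\rm f},\\ q_3,&p>p^{\rm f}.\end{cases}
\]
If $p^{\rm f}<p<p^{\rm e}$ and $\lambda$ is large, then for almost every
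$\Phi$ the network has at least two stationary laws.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:local}, a network which settles below $s$ also
settles below every $s'>F(s)$, and correspondingly above. Both
networks settle above $0$ and below $2$. By iteration they settle above
every $s<q_1$ and below every $s>q_3$. In the same way, settling below
some $s<q_2$ implies settling below every $s>q_1$. The busy-link
probability, which equals $\lim_n\E I_n(0)$, then tends to $q_1$ by
uniform integrability. Settling above some $s>q_2$ implies that it
tends to $q_3$.

If $p<p^{\rm e}$, some direction is $s$-clearing at a rate $p'>p$, with
$s<q_2'<q_2$. It is then $s$-clearing at $p$, and Lemma
\ref{lem:settle} gives $q^{\rm e}\to q_1$. If $p>p^{\rm e}$, apply Lemma
\ref{lem:dich} to a rate in $(p^{\rm e},p)$ and to $p$. It shows that at
$p$ every direction is $s$-congesting for any $s\in(q_2,q_3)$. Lemma
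\ref{lem:settle} gives $q^{\rm e}\to q_3$. The proof for $q^{\rm f}$ is
symmetric, and $q^{\rm e}\le q^{\rm f}$ implies $p^{\rm f}\le p^{\rm e}$.

If $q^{\rm e}<q^{\rm f}$, the two extreme stationary laws differ with
positive probability. This event is translation invariant, so it has
probability one.
\end{proof}

\section{Analysis of finite and infinite buffers}

\subsection{Finite buffer, the case of heavy interference}

We now verify bistability for large $c$ and evaluate the critical
rates.

\begin{theorem}\label{thm:heavy}
Let $1\le K<\infty$. For all large $c$ the interval
$\Pc=(e^{-3c/4},e^{-c/4})$ is bistable, and
\[
  \lim_{c\to\infty}\frac{\ln p^{\rm e}}c=-\theta,\qquad
  \lim_{c\to\infty}\frac{\ln p^{\rm f}}c=-(1-\theta).
\]
Suppose that $\theta<\gamma_1<\gamma_2<1-\theta$ and $\eta>0$. If $c$ is
large and $\lambda\ge\lambda_0(c)$, then for all
$p\in[e^{-\gamma_2c},e^{-\gamma_1c}]$,
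\[
  P^{\rm e}_{\rm loss}\le q^{\rm e}<\eta,\qquad
  q^{\rm f}\ge P^{\rm f}_{\rm loss}>1-\eta .
\]
\end{theorem}

\begin{proof}
Write $p=e^{-\gamma c}$ with $1/4<\gamma<3/4$, and put
\[
  \bar U(s)=\frac1{2\pi}\int_0^{2\pi}e^{-cs/g(\alpha)}\,d\alpha .
\]
Then $c^{-1}\ln\bar U(s)\to-s$ uniformly on $[0,1]$. Let $r_-$ and $r_+$
be the smallest and largest distance from the origin to the boundary
of the typical cell, and put $\chi=(r_+/r_-)^2$. Relative to the uniform
law, the bearing of a user has density between $1/\chi$ and $\chi$.
Hence $\bar U/\chi\le U_0\le\chi\bar U$. Since $r_+$ and $1/r_-$ are
integrable, $C_0=\E^0\chi^{1/4}$ is finite.

Throughput is at most $p$, so $f(u)\le p/u$, and \eqref{eq:odds} gives
$1-f(u)\le u/p$. Therefore
\begin{equation}\label{eq:step}
  F\le C_0(p/\bar U)^{1/4},\qquad 1-F\le C_0(\bar U/p)^{1/4}.
\end{equation}
So $F(s)\to0$ for $s<\gamma$ and $F(s)\to1$ for $s>\gamma$. The
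convergence is exponentially fast, uniformly when $|s-\gamma|$ is
bounded away from zero.

For $p\le1/2$ we have $0\le-u\,db/du\le1+b$. Differentiating
\eqref{eq:odds} then gives $f(1-f)\le-u\,df/du\le2Kf(1-f)$. Together
with $c\le-d\ln U_0/ds\le c/g_0$ this yields
\begin{equation}\label{eq:der}
  c\,\E^0[f(1-f)(U_0)]\le\frac{dF}{ds}\le\frac{2Kc}{g_0}\min(F,1-F).
\end{equation}
Thus $dF/ds<1$ for $|s-\gamma|\ge1/8$, and each of these two outer
intervals contains exactly one solution of \eqref{eq:bal}.

At a solution with $|s-\gamma|<1/8$ we have $1/8\le F\le7/8$. By
\eqref{eq:step}, $\bar U/p$ is then bounded away from $0$ and $\infty$.
The same holds for $U_0/p$, and hence for the odds \eqref{eq:odds}, on
the event that $\chi$ is at most its median. So \eqref{eq:der} gives
$dF/ds>1$ for large $c$. Every such solution is an upward crossing,
and hence there is exactly one. This proves bistability, with
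$q_1\to0$, $q_2\to\gamma$ and $q_3\to1$.

Next we have
\begin{align*}
  \Tc\varphi_0(0)&\le\theta(\ee)+(1-\theta(\ee))F(s),\\
  \Tc\psi_0(0)&\ge(1-\theta(\ee))F(s),
\end{align*}
and $\theta(\ee)$ ranges over $[\theta,1-\theta]$. For large $c$ it
follows that
\begin{itemize}
\item some direction is $s$-clearing if $\theta<s<\gamma$,
\item all directions are $s$-congesting if $\gamma<s<\theta$,
\item some direction is $s$-congesting if $\gamma<s<1-\theta$,
\item all directions are $s$-clearing if $1-\theta<s<\gamma$.
\end{itemize}
By Lemma \ref{lem:settle} and Theorem \ref{thm:main}, these cases give
$p\le p^{\rm e}$, $p\ge p^{\rm e}$, $p\ge p^{\rm f}$ and
$p\le p^{\rm f}$, respectively. The two limits follow.

By monotonicity in $p$, it is enough to check the last assertion at the
endpoints of the interval. There $q^{\rm e}\to q_1$ as
$\lambda\to\infty$, and $q_1$ is small. The initially full network
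settles above every $s<q_3$. By \eqref{eq:conv} its throughput
$p(1-P^{\rm f}_{\rm loss})$ is at most $e^{-cq_3}+o(1)$, and
$e^{-cq_3}/p\to0$ as $c\to\infty$.
\end{proof}

For example, the pattern
$g(\alpha)=(1+\rho\cos3\alpha)/(1+\rho)$ with $0<\rho<1$ has
$\theta=1/2-\rho/(3\pi)$. An arbitrarily weak directivity thus produces
coexistence, once $c$ and then $\lambda$ are large.

\subsection{Collapse, the case $K=\infty$}

For infinite buffers the stability criterion of \cite{KM} asks that the
averaged coverage probability, here $q\bar U(q)$, equal $p$ for some
$q<1$. Since $\bar U(q)\ge e^{-cq/g_0}$, it is met for $c>1$ and all
$p<g_0/(ec)$. For large $c$ this includes the whole interval of
coexistence. The network behaves differently, because three dense
clusters of stations can hold the corners of a congested triangle for
ever.

\begin{theorem}\label{thm:inf}
Let $K=\infty$, $c>0$ and $p>e^{-(1-\theta)c}$. For the initially empty
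network,
\[
  \lim_{\lambda\to\infty}\Pb^0\big(B_n^0\to\infty\text{ as }n\to\infty\big)=1 .
\]
\end{theorem}

\begin{proof}
Call a finite set $S\subset\Phi$ \emph{overloaded} if $P_x(\1_S)<p$ for
all $x\in S$. We first show that all buffers of such a set diverge.
The variables $A_n^x-\1_{\{Y_n^x\le P_x(\1_S)\}}$, $x\in S$, are the
increments of independent random walks with positive drift. By
ergodicity there is almost surely a slot $n_0\ge1$ such that all their
partial sums starting at $n_0$ are positive. By induction in
\eqref{eq:rec}, all stations of $S$ are busy from slot $n_0$ on, and
their buffers dominate these sums. It remains to find, with high
probability, an overloaded set containing $\Phi\cap\Lambda_0$.

Let $\ee_1,\ee_2,\ee_3$ have sum zero and $\theta(\ee_i)=\theta$. Let
$z\in\Dc$ if some square within distance $M$ of $z$ holds fewer than
$(1-\delta)\lambda\epsilon^2$ stations. This is a local decreasing event
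of exponentially small probability. For $z\notin\Dc$ the cells of the
stations in $\Lambda_z$ have radius at most $2\epsilon$. Since $a\le1$,
\[
  P_x(\1_S)\le\sup_{v\in\Cc_x}\prod_{y\in S\setminus\{x\}}(1+Ta(v-y))^{-1}.
\]
Take $\delta,\epsilon$ small and $M,C_3$ large. For $z\notin\Dc$ and
large $\lambda$ we then have $P_x(\1_S)<p$ for all stations $x$ in
$\Lambda_z$, in each of two cases.
\begin{itemize}
\item For some $i$, the set $S$ contains all stations of the squares
  $z'$ with $|z'-z|\le M$ and $(z'-z)\cdot\ee_i\ge1$. Indeed, the bound
  then exceeds $e^{-(1-\theta)c}$ by as little as we wish.
\item The square $\Lambda_z$ holds at least $C_3\lambda$ stations, all
  of them in $S$.
\end{itemize}

Construct $\Dc_k$ as in Proposition \ref{prop:toom}. Call a site
\emph{clear} if, for every $k$, no site of $\Dc_k$ lies within distance
$10L_{k+1}$ of it. By (H2) this has probability tending to one. Call a
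clear site an \emph{anchor} if every square within distance $10L_0$ of
it holds at least $C_3\lambda$ stations. All these conditions are
increasing in $\Phi$. By the Harris inequality for Poisson processes
\cite[Theorem 20.4]{LP}, any three given sites are anchors with a
probability bounded below by a positive number that does not depend on
the sites.

Consider the event that every bounded set lies in some equilateral
triangle $\Delta$ with inner normals $\ee_1,\ee_2,\ee_3$ whose vertices
are within distance $1$ of anchors. By Fatou's lemma, applied to a
growing sequence of triangles, it has positive probability. It is
invariant under lattice shifts, so it has probability one. Fix such a
triangle containing the origin.

Start with the squares of a finite box, and delete squares in rounds.
In each round let $S$ be the set of stations in the remaining squares,
and delete every remaining square which holds a station with
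$P_x(\1_S)\ge p$. The final set $S$ is overloaded. Let $\xi$ be the set
of $(z,n)$ such that $z$ is deleted by round $n$. By the first case
above, (E1) holds with $\Fc=\emptyset$, except near the boundary of the
box. We take the box so large that Remark \ref{rem:static} applies at
all sites of $\Delta$ and all scales with $L_k\le\operatorname{diam}\Delta$.

Suppose that $\xi_\infty=\bigcap_k\xi_k$ has a point $(z,n)$ with
$z\in\Delta$, and choose one with $n$ minimal. Let $r$ be the distance
from $z$ to the nearest vertex. By the second case above, squares near
an anchor are never deleted, so $5L_k\le r<5L_{k+1}$ for some $k\ge0$.
Then $z$ is within distance $L_k$ of at most one side of $\Delta$. Also
$z\notin\Dc_k$, since the anchor is clear.

Let $\ee_i$ be the inner normal of the side nearest to $z$. The move of
type $i$ in (H1) leads to an earlier point of $\xi_k$ whose site lies
in $\Delta$ and within distance $6L_{k+1}$ of the anchor. For every
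$k'\ge k$ this site is farther than $L_{k'}^{26}$ from $\Dc_{k'}$. So the
new point belongs to $\xi_\infty$, contrary to the minimality of $n$.

A point of $\xi$ at a clear site belongs to $\xi_\infty$. Hence, if the
origin is clear, then $\Lambda_0$ is never deleted and all its buffers
diverge. The Palm probability of not diverging is thus at most
$\E[\Phi(\Lambda_0)\1_{\{0\text{ not clear}\}}]/(\lambda\epsilon^2)$,
which tends to zero by the Cauchy-Schwarz inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KM} I.~Kaj and T.~Morozova, ``Retransmission performance in a
stochastic geometric cellular network model,'' arXiv:2306.16200, 2023.

\bibitem{YQ} H.~H. Yang and T.~Q.~S. Quek, ``Spatio-temporal analysis
for SINR coverage in small cell networks,'' \emph{IEEE Trans. Commun.},
vol.~67, 2019.

\bibitem{ZHQZ} Y.~Zhong, M.~Haenggi, T.~Q.~S. Quek, and W.~Zhang, ``On
the stability of static Poisson networks under random access,''
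\emph{IEEE Trans. Commun.}, vol.~64, 2016.

\bibitem{CH} A.~B. Carleial and M.~E. Hellman, ``Bistable behavior of
ALOHA-type systems,'' \emph{IEEE Trans. Commun.}, vol.~23, 1975.

\bibitem{AAB} A.~AlAmmouri, J.~G. Andrews, and F.~Baccelli, ``Stability
and metastability of traffic dynamics in uplink random access
networks,'' arXiv:1906.04683, 2019.

\bibitem{SBF} A.~Sankararaman, F.~Baccelli, and S.~Foss, ``Interference
queueing networks on grids,'' \emph{Ann. Appl. Probab.}, vol.~29, 2019.

\bibitem{T} A.~L. Toom, ``Stable and attractive trajectories in
multicomponent systems,'' in \emph{Multicomponent Random Systems}.
Dekker, 1980.

\bibitem{SST} J.~M. Swart, R.~Szab\'o, and C.~Toninelli, ``Peierls
bounds from Toom contours,'' arXiv:2202.10999, 2022.

\bibitem{BG} C.~H. Bennett and G.~Grinstein, ``Role of irreversibility
in stabilizing complex and nonergodic behavior in locally interacting
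discrete systems,'' \emph{Phys. Rev. Lett.}, vol.~55, 1985.

\bibitem{BBPS} P.~Balister, B.~Bollob\'as, M.~Przykucki, and P.~Smith,
``Subcritical $\mathcal U$-bootstrap percolation models have non-trivial
phase transitions,'' \emph{Trans. Amer. Math. Soc.}, vol.~368, 2016.

\bibitem{HS} I.~Hartarsky and R.~Szab\'o, ``Subcritical bootstrap
percolation via Toom contours,'' arXiv:2203.16366, 2022.

\bibitem{MP} M.~McCann and N.~Pippenger, ``Fault tolerance in cellular
automata at low fault rates,'' \emph{J. Comput. System Sci.}, vol.~79,
2013.

\bibitem{AW} M.~Aizenman and J.~Wehr, ``Rounding effects of quenched
randomness on first-order phase transitions,'' \emph{Commun. Math.
Phys.}, vol.~130, 1990.

\bibitem{VBM} P.~Villa Mart\'in, J.~A. Bonachela, and M.~A. Mu\~noz,
``Quenched disorder forbids discontinuous transitions in nonequilibrium
low-dimensional systems,'' arXiv:1402.1406, 2014.

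\bibitem{NB} M.~A. Neto and E.~Brigatti, ``Discontinuous transitions can
survive to quenched disorder in a 2-dimensional nonequilibrium
system,'' arXiv:1911.07294, 2019.

\bibitem{GR} P.~G\'acs and J.~Reif, ``A simple three-dimensional
real-time reliable cellular array,'' \emph{J. Comput. System Sci.},
vol.~36, 1988.

\bibitem{Kl} A.~Klein, ``Extinction of contact and percolation processes
in a random environment,'' \emph{Ann. Probab.}, vol.~22, 1994.

\bibitem{We} H.~F. Weinberger, ``Long-time behavior of a class of
biological models,'' \emph{SIAM J. Math. Anal.}, vol.~13, 1982.

\bibitem{DN} R.~Durrett and C.~Neuhauser, ``Particle systems and
reaction-diffusion equations,'' \emph{Ann. Probab.}, vol.~22, 1994.

\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson
Process}. Cambridge University Press, 2017.

\end{thebibliography}

\end{document}
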